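# Energy Sufficiency in Unknown Mazes with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy sufficiency layer of Fouad, Varadharajan and Beltrame holds back just enough energy to follow a planner's path to the charger. The planner takes that path from a map of everything the robot has seen. We study what it costs to compress this map.

Our robot moves in a static grid maze, knows its position, senses adjacent walls, and executes a mission of $T$ steps unaltered before returning. The ground it has covered always contains a route home of length at most $D$. A reserve of $D$ therefore suffices with $2T+1$ bits of memory.

With $M$ bits, where $D\le M\le c\min\{T,D^2\}$, we prove that every deterministic layer needs a reserve of $\Omega(\min\{T\sqrt{D/M},D^{3/2}\})$. If it freezes its return path, no reserve suffices. For $2\le T/M\le c(T/D)^{1/5}/\log^3T$, we construct a deterministic layer with reserve $O(T\sqrt{D/M}\log(T/M))$.

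In particular, for $T=D^2$, cutting the memory by a large constant factor raises the optimal reserve from $D$ to $\Theta(D^{3/2})$. For missions fixed in advance, randomization removes this jump up to logarithmic factors, at the price of a small probability of returning early.

## 1 Introduction

A robot exploring on a battery must set aside energy for the trip back. This reserve is lost to the mission, so it should be as small as safety allows. Turning around at half charge is safe for a robot that can retrace its steps, but it is wasteful when the charger is near.

Fouad et al. (2023) replace such thresholds by a Control Barrier Function (CBF) whose reserve is proportional to the length of a homing path. When energy runs low, the path is frozen and tracked to the station. The layer is light, since it holds only a list of waypoints. The quality of those waypoints, however, depends on a planner with a volumetric map that grows throughout the mission.

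A route of length $D$ takes only $O(D)$ bits to describe. One might therefore hope to keep a fraction of the map and pay a constant factor in reserve. We show that this is impossible for deterministic guarantees, and we identify the price over a polynomial range of compression ratios.

Our setting is a single mission in a grid maze with local sensing, and the layer does not steer until the return begins. The contributions are:

1. A lower bound of order $\min\{T\sqrt{D/M},D^{3/2}\}$ on the reserve of every deterministic layer with $D\le M\le c\min\{T,D^2\}$ bits. It holds even if the robot explores on its way home.
2. A proof that deterministic layers which freeze their path cannot be safe in that range.
3. A deterministic layer with reserve $O(T\sqrt{D/M}\log(T/M))$, for ratios $T/M$ up to roughly $(T/D)^{1/5}$.
4. A randomized layer, for the same ratios, that never strands the robot and has reserve $O(D(T/M)^3\log^2T)$. It completes any mission fixed in advance with high probability.

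Section 2 discusses earlier work and Section 3 defines the problem. Section 4 proves the lower bounds. Sections 5 and 6 construct the two layers. Section 7 compares the bounds, and Section 8 concludes.

## 2 Related work

Notomista et al. (2018) enforce recharging through CBFs, and Fouad et al. (2023) extend this approach to planner paths in unknown environments. Naveed et al. (2023) validate a return trajectory by forward simulation. Niu et al. (2026) derive the reserve from a sampling-based planner. These methods compute the energy of a route, and they do not limit the information retained to find it.

At the other extreme, Bug algorithms navigate with almost no memory (Lumelsky and Stepanov, 1987). For local geometric routing, Kuhn et al. (2002) show that the optimal worst-case cost is quadratic in the shortest route. Miller and Pelc (2015) trade search cost against advice from an oracle that knows the instance. These last two results are the closest to ours. Oracle advice does not capture our problem, because $2D$ bits of it would give a shortest route. Our robot must decide what to forget before it knows where the mission goes.

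Piecemeal exploration also imposes returns to a base (Betke et al., 1995; Das et al., 2017), but there the robot chooses its own walk. Madani et al. (2026) examine the value of memory for navigation experimentally. Distance estimation in graph streams (Feigenbaum et al., 2008) has the same one-pass constraint as our problem, but no physical search follows the stream.

We borrow several techniques:

- Hiding one passage among dead-end spokes follows Kuhn et al. (2002).
- Splitting a stream into two parts whose intersection matters is standard in streaming lower bounds.
- Lemma 2 combines a lemma of Pajor (1985) with a restriction argument of the kind used by Göös et al. (2016).
- Section 5 uses the shifting idea of Baker (1994), and it coarsens data with age in the spirit of Datar et al. (2002).

## 3 Background

### 3.1 The energy barrier

Ignoring the radius of the charging region, the barrier of Fouad et al. (2023) is
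$$h_e=E_{nom}-E-\frac{\mathcal P(v_r)}{v_r}\,\ell .$$
Here $E_{nom}$ is the budget, $E$ is the energy spent, $\mathcal P(v_r)$ is the power at the return speed $v_r$, and $\ell$ is the remaining length of the homing path. We fix the speed and choose units in which one grid step costs one unit of energy. The reserve is then $\ell$.

### 3.2 Problem definition

A *maze* is a subgraph $G$ of the grid $\mathbb Z^2$, with the charger at the origin $o$. A *mission* is a walk $x_0=o,x_1,\dots,x_T$ in $G$. Let $K_t$ be the graph of vertices and edges traversed up to time $t$. The mission is *admissible* if
$$\operatorname{dist}_{K_t}(x_t,o)\le D\qquad(0\le t\le T).\tag{1}$$
On such a mission, the barrier above with an exact planner and a complete map never holds back more than $D$.

**Definition 1.** A *layer with $M$ bits* is a machine with at most $2^M$ states, which may depend on $T$ and $D$. At each step it reads the time, the position and the edges of $G$ at that position, and updates its state. During the mission it only observes. Afterwards it chooses the moves. It has *reserve $R$* if, in every maze and after every admissible mission, it reaches $o$ within $R$ further steps.

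A layer *freezes its path* if its whole return route is determined by its state and position at time $T$.

A budget of $T+R$ thus guarantees both the mission and the return. The $M$ bits cover everything retained between steps, including the planner's map. Computation within a step is not charged. Layers are deterministic until Section 6.

Reserve $D$ is attainable with $2T+1$ bits by storing the walk. It is also attainable with $C_0D^2$ bits, for an absolute constant $C_0$, by storing $K_t$ as a bitmap. Both of these layers can freeze their paths.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, $\log$ has base 2, and $[s]=\{1,\dots,s\}$.

## 4 Limits on energy sufficiency with a compressed map

Our hard mission explores two interleaved combs, one after the other. The first comb is close to the charger. The second is reached through a long chain of detours, but its trace touches that of the first often enough to satisfy (1). A layer with too little memory cannot tell where these contacts occurred.

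### 4.1 Maze construction

Take positive integers $w,s,k$ and put
$$n=w^2,\quad P=s+4,\quad \Lambda=wP,\quad \Delta=\lfloor D/6\rfloor,\quad g=\frac{n}{16k}.$$
We require
$$n\ge\max\{10M,40\},\quad \Lambda\le \frac D{12},\quad k\le \frac w{16},\quad kD\le nP,\quad 13nP\le T.\tag{2}$$
The maze contains only the edges listed below.

**Combs.** The *lower comb* consists of the segment from $o$ to $((w-1)P,0)$ and the *left corridors* $\{iP\}\times[0,\Lambda-1]$, for $0\le i<w$.

The *upper comb* consists of the *spine* $[-1,\Lambda-1]\times\{\Lambda\}$ and the *right corridors* $\{iP+s+3\}\times[1,\Lambda]$, for $0\le i<w$. An *entrance* runs from $o$ to $(-1,0)$ and then up to $(-1,\Lambda)$.

**Sites.** There are $n$ sites, one for each column $i$ and row $j$ with $0\le i,j<w$. We index them by $p\in[n]$. In coordinates relative to $(iP,jP)$, a site contains:

- the *spokes* $[1,s+1]\times\{v\}$ for $v\in[s]$, with *tips* $(1,v)$;
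- the bar $\{s+1\}\times[1,s]$;
- the edge from its *meeting point* $(s+1,1)$ to $(s+2,1)$.

Further edges depend on a vector $a\in\{0,\dots,s\}^n$ and a set $Y\subseteq[n]$:

- If $a_p\ne0$, site $p$ has a *latch* from $(0,a_p)$ to $(1,a_p)$. This joins one tip to the left corridor.
- If $p\in Y$, site $p$ has a *gate* from $(s+2,1)$ to $(s+3,1)$. This joins the site to the right corridor.

A site with both a latch and a gate is a *door*.

**Groups.** Suppose $|Y|\ge n/8=2gk$. Scan the columns from left to right, closing a group as soon as it contains at least $g$ sites of $Y$. Since $w\le g$, a group has fewer than $2g$ such sites when it closes. We can therefore close $k$ groups. Any remaining columns join the $k$th.

**Hairpins.** We put a detour in the spine at the start of each group. Let $i$ be the group's first column and $X=iP$. Delete the spine edge from $(X+1,\Lambda)$ to $(X+2,\Lambda)$. For $1\le y\le\Delta$, choose a bit $\beta_y$ and add:

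- the rung from $(X,\Lambda+y)$ to $(X+1,\Lambda+y)$;
- the *rail* from $(X+\beta_y,\Lambda+y-1)$ to $(X+\beta_y,\Lambda+y)$.

Finally, join $(X+1,\Lambda+\Delta)$ to $(X+2,\Lambda+\Delta)$ and continue straight down to the spine.

Crossing a hairpin uses all its rails and takes at least $2\Delta$ steps. It lengthens the spine by at most $3\Delta\le D/2$. We collect all the bits in $\beta\in\{0,1\}^{k\Delta}$ and call the resulting maze $G(a,Y,\beta)$.

**Mission.** Let $A_a$ be the tree consisting of the lower comb and, at every site with a latch, the path through that latch to the meeting point. It has at most $4nP$ edges and depth at most $2\Lambda+2s$.

*Phase 1* is a depth-first tour of $A_a$. We pad it to exactly $8nP$ steps by oscillating between $o$ and $(-1,0)$.

*Phase 2* takes the entrance and follows the spine to its right end. Along the way it goes down and back up every right corridor, making a side trip through every gate to the meeting point. It then oscillates on the last spine edge until time $T$.

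Before this last padding, the mission has at most $12nP+kD/2\le T$ steps. The observations in Phase 1 depend only on $a$. Those in Phase 2 depend only on $Y$ and $\beta$, since that phase visits no endpoint of a possible latch.

**Lemma 1.** *If every group contains a door, the mission is admissible.*

*Proof.* In Phase 1 the trace contains the tree path to $o$, which is shorter than $D$. Until the first group of Phase 2 is finished, the route back through the entrance has length at most $3\Lambda+3\Delta+3\le D$.

At any later time, choose a door in the most recently finished group. Both phases have visited its meeting point. The trace of Phase 2 leads there across at most one hairpin, in at most $3\Lambda+3\Delta+4$ steps. The tree $A_a$ then leads to $o$. The total is at most
$$5\Lambda+2s+4+3\Delta\le6\Lambda+3\Delta\le D.\qquad\blacksquare$$

### 4.2 Effect of limited memory

A family $\mathcal F\subseteq\{0,1\}^n$ *shatters* a set $Y$ if its restrictions to $Y$ include every binary pattern. Pajor (1985) proved that $\mathcal F$ shatters at least $|\mathcal F|$ sets.

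Let $\mu$ be the distribution of the vector $(b_pr_p)_{p\in[n]}$, where $b\in\{0,1\}^n$ and $r\in[s]^n$ are independent and uniform.

**Lemma 2.** *Let $n\ge40$, and let $\mathcal C\subseteq\{0,\dots,s\}^n$ satisfy $\mu(\mathcal C)\ge2^{-n/10}$. There is a set $Y$ with $|Y|\ge n/8$ such that, for every $S\subseteq Y\times[s]$, some $a\in\mathcal C$ satisfies:*

1. *$(p,a_p)\notin S$ for all $p\in Y$;*
2. *$a_p=0$ for at most $2|S|/s$ indices $p\in Y$.*

*Proof.* Put $\mathcal C_r=\{b:(b_pr_p)_p\in\mathcal C\}$. Pajor's lemma gives
$$\sum_{U\subseteq[n]}\Pr_r[\mathcal C_r\text{ shatters }U]\ \ge\ \mathbb E_r|\mathcal C_r|\ \ge\ 2^{0.9n}.$$
By the entropy bound for binomial sums, at most $2^{0.82n}\le2^{0.9n-1}$ sets have size below $n/4$. Hence there is a set $U$ with $|U|\ge n/4$ for which
$$\mathcal R=\{r:\mathcal C_r\text{ shatters }U\}$$
has density at least $2^{-n/10-1}$ in $[s]^n$.

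Suppose some unfixed coordinate takes one value on more than a $2/s$ fraction of $\mathcal R$. Fix that value and discard the other members of $\mathcal R$. This more than doubles the density in the remaining coordinates. Repeating the step, we stop after fixing at most $n/10+1\le n/8$ coordinates. Let $Y$ consist of the unfixed coordinates of $U$.

Now take any $S$. For $r$ uniform in the final $\mathcal R$, the expected number of $p\in Y$ with $(p,r_p)\in S$ is at most $2|S|/s$. Choose an $r$ meeting this bound. Since $\mathcal C_r$ shatters $Y$, some $b\in\mathcal C_r$ is zero at these indices and one on the rest of $Y$. Take $a_p=b_pr_p$. $\blacksquare$

Given a layer, partition the vectors $a$ according to its state after Phase 1. Since $M\le n/10$, one class $\mathcal C$ has measure at least $2^{-n/10}$. Fix this class, and let $Y$ be given by Lemma 2. For each $\beta$, the state at time $T$ is then the same for all $a\in\mathcal C$.

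**Theorem 1.** *If $D\le M\le c\min\{T,D^2\}$, every deterministic layer with $M$ bits and reserve $R$ satisfies*
$$R\ge c\min\left\{T\sqrt{D/M},\;D^{3/2}\right\}.$$

*Proof.* We first show that (2) implies
$$R\ge\min\{2\Delta k,\;gs^2/2\}.\tag{3}$$
Suppose not, and fix $\beta$. Starting from the common state at time $T$, run the return rule for $R$ steps in $G(0,Y,\beta)$, the maze with no latches.

Since $R<2\Delta k$, the robot cannot cross all the hairpins, so it never reaches the lower comb. Let $S\subseteq Y\times[s]$ record the tips it visits. Reaching a new tip requires traversing the $s$ edges of its spoke, so $|S|\le R/s$.

Take the vector $a\in\mathcal C$ that Lemma 2 supplies for $S$. It vanishes on at most $2R/s^2<g$ sites of $Y$. Every group therefore has a door, and the mission in $G(a,Y,\beta)$ is admissible.

No visited tip has a latch in this maze. The return thus starts from the same state, makes the same observations, and again fails to reach $o$ in $R$ steps. This contradiction proves (3).

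It remains to choose the parameters. Let $T'=\min\{T,D\sqrt M\}$ and set
$$w=\lceil\sqrt{10M}\rceil,\qquad P=\left\lfloor\frac{T'}{13n}\right\rfloor,\qquad s=P-4,\qquad k=\left\lceil\frac{sw}{\sqrt D}\right\rceil .$$
The hypotheses give $D\ge1/c$ and $T'\ge M/\sqrt c$. For small $c$ we obtain $n\ge40$, $w\le4\sqrt M$ and $P\ge8$. Hence $s\ge T'/(52n)$.

We also have $\Lambda\le T'/(13w)\le D/41$ and $w\ge\sqrt{10D}$, so $s\le\sqrt D/100$. It follows that
$$k\le\frac{2sw}{\sqrt D}\le\frac w{50},\qquad kD\le2sw\sqrt D\le nP.$$
Thus (2) holds. Both terms in (3) are at least $sw\sqrt D/64$, and $sw\ge T'/(208\sqrt M)$. $\blacksquare$

**Remark 1.** The final padding can be prolonged indefinitely. The same proof therefore applies to a layer that has budget $T+R$ and chooses its own turning time at or after step $T$.

### 4.3 Effect of path freezing

**Theorem 2.** *If $D\le M\le c\min\{T,D^2\}$, no deterministic layer with $M$ bits that freezes its path returns after every admissible mission, whatever its reserve.*

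*Proof.* Take $s=1$, $w=\lceil\sqrt{30M}\rceil$ and $k=\lfloor n/D\rfloor$. For small $c$, condition (2) holds and $g\ge D/16>2$. Moreover, $k\Delta\ge n/24>M$.

Suppose such a layer exists. For each $\beta$, it outputs the same route $\pi_\beta$ for all $a\in\mathcal C$. Lemma 2 with $S=\emptyset$ shows that at least one of these missions is admissible. Hence $\pi_\beta$ is a walk to $o$ in some $G(a,Y,\beta)$.

Suppose $\pi_\beta$ uses a latch before reaching the entrance. The first such latch belongs to a site $p\in Y$. Lemma 2 with $S=\{(p,1)\}$ gives an $a\in\mathcal C$ for which this latch is absent and every group still has a door. The route is invalid after that admissible mission, a contradiction.

So $\pi_\beta$ crosses every hairpin. It uses every rail that is present and no other, and therefore determines $\beta$. The position at time $T$ is fixed by parity, so distinct vectors $\beta$ require distinct states. This gives $M\ge k\Delta$, a contradiction. $\blacksquare$

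## 5 Energy sufficiency with a searching return

We now construct a layer that nearly meets Theorem 1. It divides the mission into epochs and keeps a short digest of each. On the return it moves repeatedly to an earlier epoch. Contacts with older epochs are remembered less precisely and cost more to find, but they also skip more epochs.

Write $\kappa=T/M$ and assume
$$2\le\kappa\le \frac{c\,(T/D)^{1/5}}{\log^3T}.\tag{4}$$
If $M\ge C_0D^2$, the bitmap already gives reserve $D$, so assume otherwise. Fix a large constant $C_1\ge C_0$, and define:

- $m$, the largest power of two not exceeding $M/(C_1\log^2\kappa)$;
- $N$, the smallest power of two that is at least $T/m$;
- $\sigma$, the smallest power of two that is at least $N\log T$.

Then $N\le4C_1\kappa\log^2\kappa$, and $D\sigma^4/m=O(D\kappa^5\log^{14}T/T)$. For small $c$ in (4), we get
$$D\sigma^4\le m\le D^2.\tag{5}$$
In particular $N\le\sigma\le D$, and $\sigma$ divides $m$.

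### 5.1 Digest construction

Epoch $i\ge1$ consists of the times from $(i-1)m$ to $im$ inclusive, truncated at the end of the mission. Epoch 0 consists of time 0 alone.

Let $H_i$ be the graph traversed during epoch $i\ge1$, and call $x_{(i-1)m}$ its *root*. The *checkpoints* of an epoch are its points $x_t$ with $\sigma\mid t$. Every point of an epoch is within $\sigma$ mission steps of one of its checkpoints.

**Lemma 3.** *For every vertex $z$ of $H_i$, there is a time $\tau\le(i-1)m$ such that $x_\tau\in H_i$ and $\operatorname{dist}_{H_i}(z,x_\tau)\le D$.*

*Proof.* Write $z=x_t$ with $t$ in epoch $i$. Follow the path given by (1) until it first meets $K_{(i-1)m}$. Each edge used has an endpoint outside $K_{(i-1)m}$, so it was traversed in epoch $i$. $\blacksquare$

We call such a point $x_\tau$ an *exit* for $z$.

**Running lists.** For each $j\in\{1,2,4,\dots,N\}$, during epoch $i$ the layer keeps the points $x_t$ with $j\mid t$ from all epochs later than $i-2j$. Those from epochs $i'$ with $j\le i-i'<2j$ are the *$j$-marks* for epoch $i$. The list for $j=1$ contains the current epoch in full.

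**Centres.** At the end of epoch $i$, choose a maximal set $Z$ of vertices that contains the root and has pairwise $H_i$-distances greater than $2D$. All ties are broken by a fixed rule. The balls
$$B_z=\{y:\operatorname{dist}_{H_i}(y,z)\le D\},\qquad z\in Z,$$
are disjoint. If $|Z|\ge2$, each has more than $D$ vertices, so $|Z|\le1+m/D$. Each ball has a *tour*: a closed walk from $z$ that covers it in fewer than $2|B_z|$ steps.

Every vertex is within $2D$ of $Z$. Joining centres at distance at most $4D+1$ therefore gives a connected graph. Fix a spanning tree of it, rooted at the root of the epoch.

Call a centre *light* if $|B_z|\le D\sigma$, and *heavy* otherwise. Put $q=\lceil\sqrt{m/D}\rceil$, so that $q\ge\sigma^2$. Some residue class of tree depths modulo $q$ has total ball size at most $(m+1)/q$. Call the heavy centres in that class *selected*.

**Digest.** The layer permanently stores the following data for epoch $i$.

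1. The checkpoints, the centres and their types.
2. One pointer for each checkpoint $u$. If $\operatorname{dist}_{H_i}(u,Z)\le2\sigma$, it points to a nearest centre. Otherwise, advance $2\sigma$ steps along a shortest path to $Z$, and point to a checkpoint within $H_i$-distance $\sigma$ of the vertex reached.
3. For each light centre, every $\sigma$th vertex of its tour, starting with the centre.
4. For each heavy centre other than the root, a path of length at most $4D+1$ to its parent.
5. For each selected centre $z$, its whole tour. For each $j$, also store the distinct $j$-marks within $\ell_1$-distance $j$ of $B_z$. Each is labelled with one epoch that makes it a $j$-mark.

A pointer spans distance at most $3\sigma$. It either reaches $Z$ or reduces the distance to $Z$ by at least $\sigma$.

**Lemma 4.** *All digests together occupy $O(m)$ bits. The running lists occupy $O(m\log^2(2N))$ bits.*

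*Proof.* We count words of $O(\log T)$ bits. Items 1–3 take $O(m/\sigma)$ words per epoch, because the balls are disjoint and $\sigma\le D$. There are at most $(m+1)/(D\sigma)$ heavy centres, so item 4 obeys the same bound.

A selected ball of size $b$ has $b>D\sigma\ge j$. By sampling its tour, we can cover its $j$-neighbourhood with $O(b/j)$ squares of side $O(j)$. This neighbourhood therefore has $O(bj)$ grid points. Summing over scales and selected balls gives $O(Nm/q)=O(m/\sigma)$ words for item 5.

Over all epochs, the digests take $O(Nm\log T/\sigma)=O(m)$ bits.

The list at scale $j$ has at most $2m+1$ points, and consecutive points are at most $j$ apart. Its first point and successive differences take $O(m\log(2j))$ bits. Summing over the scales completes the proof. $\blacksquare$

### 5.2 Energy sufficiency

A *search of radius $\rho$* from $u$ is a depth-first traversal of the part of $G$ reachable from $u$ inside $u+[-\rho,\rho]^2$. It stops if it finds a specified target. Otherwise it visits every vertex within $G$-distance $\rho$ and returns to $u$. It uses $O(\rho^2)$ steps and bits.

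**Lemma 5.** *From a checkpoint of epoch $i\ge1$, the robot can reach a checkpoint of some epoch $i'<i$ in $O((i-i')\sqrt{mD})$ steps.*

*Proof.* The robot first follows pointers to a centre, using a search of radius $3\sigma$ for each. There are $O(D/\sigma)$ pointers to follow, so this costs $O(D\sigma)$.

It then follows stored parent paths until it reaches the root, a light centre or a selected centre. Any $q$ consecutive depths include the chosen residue. The climb therefore uses fewer than $q$ paths and costs $O(\sqrt{mD})$. Let $z$ be the centre reached.

*The root.* This is a checkpoint of epoch $i-1$, and we are done.

*A light centre.* The robot visits the stored tour points in order, using searches of radius $\sigma$. At each one it runs a search of radius $2\sigma$ for a checkpoint of an earlier epoch.

An exit for $z$ is within $\sigma$ of a stored tour point and within $\sigma$ of such a checkpoint, so one search succeeds. There are $O(D)$ stored points. The cost is $O(D\sigma^2)$, which is $O(\sqrt{mD})$ by (5).

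*A selected centre.* Put $b=|B_z|\le2\sqrt{mD}$. For $j=1,2,4,\dots$, the robot walks the stored tour. At its start and every $j$ steps thereafter, it runs a search of radius $2j$ for a stored $j$-mark. Pass $j$ costs $O(bj)$.

To see that some pass succeeds, let $x_\tau$ be an exit lying in epoch $e<i$. Choose the power of two $j$ with $j\le i-e<2j$. Rounding $\tau$ down to a multiple of $j$ stays within epoch $e$, because $j\mid m$. This gives a stored $j$-mark within $G$-distance $j$ of the exit. Pass $j$ therefore succeeds if no earlier pass does.

Let $j'$ be the first successful scale, and let $i'$ be the label of the mark found. Then $j'\le i-i'$. A search of radius $\sigma$ reaches a checkpoint of epoch $i'$. The total cost of this case is
$$O(bj'+\sigma^2)=O((i-i')\sqrt{mD}).\qquad\blacksquare$$

**Theorem 3.** *Under (4), there is a deterministic layer with $M$ bits and reserve*
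$$R\le C\,T\sqrt{D/M}\,\log(T/M).$$
*The same bound holds if the return is requested at any earlier time.*

*Proof.* When the return begins, the layer forms the digest of the current epoch and retraces fewer than $\sigma$ steps to a checkpoint. It applies Lemma 5 until it reaches epoch 0, whose only checkpoint is $o$. The decreases in epoch number sum to at most $N$. The cost is therefore
$$O(N\sqrt{mD})=O(T\sqrt{D/m})=O\bigl(T\sqrt{D/M}\log\kappa\bigr).$$

Searches and counters need $O(\sigma^2+\log T)=O(m)$ bits. Since $\log(2N)\le(6+\log C_1)\log\kappa$, Lemma 4 bounds the total memory by $O(M(6+\log C_1)^2/C_1)$. This is at most $M$ when $C_1$ is large. $\blacksquare$

## 6 Application to randomized layers

The maze in Theorem 1 is chosen with knowledge of what the layer forgets. A mission fixed in advance cannot adapt in this way to random choices. We now allow the layer to toss coins and to end the mission early, while still requiring a safe return for every outcome.

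**Theorem 4.** *Under (4), there is a randomized layer with $M$ bits whose return on an admissible mission always takes at most*
$$C\,D\,(T/M)^3\log^2T$$
*steps. Each admissible mission fixed in advance is completed with probability at least $1-1/T$.*

*Proof.* Again we may assume $M<C_0D^2$. Take $m$ to be the largest power of two not exceeding $M/C_1$, and define $N$ and $\sigma$ as before. Then (5) holds, $N=O(\kappa)$ and $\sigma=O(\kappa\log T)$.

Replace the running lists by the current epoch in full and a random sample. Each pair $(x_t,t)$ enters the sample independently with probability $1/\sigma$.

Call a centre of epoch $i$ *resolved* if its ball contains a sampled point with time at most $(i-1)m$. Replace item 5 of the digest by a path of length at most $D$ from each heavy resolved centre to such a point. The digests still take $O(m)$ bits.

Put $q'=\lceil4\sigma\ln T\rceil$. Call a digest *good* if every upward tree path with $q'$ centres contains a resolved centre.

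After each mission step, the layer computes the digest of the current partial epoch. It aborts if this digest is not good, or if the sample exceeds $6(T+1)/\sigma$ entries. To abort, it keeps its previous data, undoes the step and starts the return. The sample thus takes $O(m)$ bits, and every digest used on a return is good. The total memory is at most $M$ for large $C_1$.

The robot proceeds as in Lemma 5, but climbs until it reaches the root, a light centre or a resolved centre. The first two cases are unchanged. At a heavy resolved centre, it follows the stored path and finds an earlier checkpoint by a search of radius $\sigma$.

Each round costs $O(q'D+D\sigma^2)=O(D\sigma^2)$, and there are at most $N$ rounds. This gives the stated bound for every outcome of the coins.

For a fixed mission, the centres and trees do not depend on the coins. Distinct centres have exits in disjoint balls, and hence at distinct times. A given path of $q'$ centres is therefore entirely unresolved with probability at most
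$$(1-1/\sigma)^{q'}\le T^{-4}.$$
Over all times there are at most $T(T+1)$ such paths.

The expected sample size is $(T+1)/\sigma\ge\log T$. By the Chernoff bound, overflow has probability at most $T^{-6}$. The probability of aborting is thus at most $2T^{-2}+T^{-6}\le1/T$. $\blacksquare$

## 7 Results

Let $R^*(T,D,M)$ be the least reserve of a deterministic layer.

**Corollary 1.** *If $\kappa=T/M$ satisfies (4), $\kappa\ge C$ and $\kappa T\le D^2$, then*
$$c\sqrt{\kappa TD}\ \le\ R^*(T,D,M)\ \le\ C\sqrt{\kappa TD}\,\log\kappa .$$

*Proof.* The assumptions give $D\le M\le c\min\{T,D^2\}$ and $T\sqrt{D/M}=\sqrt{\kappa TD}\le D^{3/2}$. Apply Theorems 1 and 3. $\blacksquare$

For a constant compression ratio the bounds match in order. Fix $\eta\in(0,1]$ and a sufficiently large $\kappa$. Let $D\to\infty$ with $D^{1+\eta}\le T\le D^2$. Theorems 1–4 give the following comparison.

| Memory | Layer | Reserve |
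|---|---|---|
| $2T+1$ bits | Deterministic, frozen path | $D$ |
| $T/\kappa$ bits | Deterministic, frozen path | None suffices |
| $T/\kappa$ bits | Best deterministic | $\Theta(\sqrt{TD})$ |
| $T/\kappa$ bits | Randomized, as in Theorem 4 | $O(D\log^2T)$ |

In this regime, the best deterministic reserve has the order of the geometric mean of two familiar ones: the reserve $D$ of the barrier with a full map, and the reserve $T$ of the half-charge rule.

## 8 Conclusions

In our grid model, a deterministic reserve proportional to the homing distance cannot be separated from the map behind it. For $D\ll T\le D^2$, it requires a constant fraction of the bits needed to record the whole mission. Below that amount, path freezing fails altogether. A layer that searches on its way back remains safe, and ours is optimal up to a factor $O(\log(T/M))$ in the range of Corollary 1.

The results are asymptotic, and we have not optimized the constants. The optimal reserve remains open for stronger compression and for much longer missions. Our lower bounds also do not cover layers that make surveying detours during the mission.
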